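# Predictability and Fairness in Load Aggregation under Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A load aggregator steers an ensemble of distributed energy resources (DERs) with a signal to which each DER responds at random. Mareček, Roubalík, Ghosh, Shorten, and Wirth give a guarantee of unique ergodicity for incrementally input-to-state stable (iISS) controllers, a class that excludes proportional-integral (PI) control. We extend the guarantee to controllers containing an integrator of any gain.

We assume that the agents are Lipschitz, contract on average, have bounded outputs, and respond with Dini continuous probabilities bounded away from zero. The filter and the rest of the controller must be Lipschitz and exponentially iISS, and the loop must satisfy a non-degeneracy condition that we call non-linear memory. The loop then has a unique, attractive invariant measure if and only if the integrator is bounded in probability from one initial state. In that case, long-run averages do not depend on the initial state and the mean regulation error is zero. With compact agent state sets, Hölder probabilities, and a restoring drift, the law of the state converges at least as fast as $e^{-b\sqrt k}$.

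Non-linear memory holds, for instance, for any number of identical DERs that ramp geometrically at a rational rate, with smooth strictly convex losses and a stable linear filter of unit DC gain. Without the ramping, or without the convexity, the conclusion can fail.

## I. Introduction

An aggregator that sells the flexibility of many DERs has two obligations. The system operator expects the aggregate power to match a contracted reference. Each participant expects that its long-run share of the work will not depend on how the system was started. Integral action is the standard way to meet the first obligation. The second is met when the closed loop is uniquely ergodic [1], [2].

The two obligations appear to conflict. Fioravanti et al. [2] showed that an integrator rules out unique ergodicity when the regulation errors generate a discrete group. The main theorem of Mareček et al. [1, Theorem 2] accommodates the non-linear losses of an alternating-current network, but it requires an iISS controller. In practice this means giving the integrator a leak, $z(k+1)=0.99z(k)+e(k)$, which leaves a stationary mean error of $0.01\,\mathbb E z$. The authors of [1] ask whether fairness can be guaranteed without imposing iISS.

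We show that it can, and that the losses themselves make this possible. If a DER takes time to reach its set-point and the losses are convex, then the effect of a decision on the integrated error depends on all later decisions. This dependence spreads the state of the integrator over arbitrarily fine scales, and it can take the place of contraction. Under the assumptions of Section III and the non-degeneracy condition of Definition 2, we prove the following.

- (a) Whatever the gains, the loop has at most one invariant probability measure. It has one exactly when the integrator is bounded in probability from some initial state.
- (b) When this measure exists, it is attractive. The loop is then predictable, fair among identical agents, and regulated exactly on average.
- (c) For compact agent state sets, a restoring drift gives existence. Hölder probabilities then give a stretched-exponential rate of convergence.

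The contraction, positivity, and Dini conditions on the agents are those of [1]. For the filter and the stable part of the controller we require an exponential rate, whereas [1] is stated for a general $\mathcal{KL}$ bound. Our improvement is the admission of the integrator.

## II. Related Work

Ergodic control of ensembles was developed for stable linear controllers in [2], and extended to non-linear filters in [1], [3] and to deadbands in [4]. The guarantees in [1]–[3] assume that the controller is asymptotically stable.

The underlying theory is that of iterated function systems with place-dependent probabilities that contract on average [5], [6]. Exponential rates appear in [7], and a recent general version under Dini's condition in [8]. These results do not cover an integrator, because two states that differ only in the integrator keep their distance under any common sequence of maps. Some non-contracting systems with constant probabilities are treated in [9], and rotations with place-dependent probabilities in [10].

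Our proof borrows from partially hyperbolic dynamics. The idea that a non-integrable cocycle damps high frequencies in a neutral direction is Dolgopyat's [11], [12], and condition (M3) below is a form of his non-integrability condition. In his setting the neutral variable does not influence the base, so its Fourier modes evolve separately. In ours the integrator sets the probabilities, and this feedback mixes the modes. For smooth maps of surfaces, comparable feedback has been handled by transversality [13], [14]. Those results do not apply to Dini weights on a possibly fractal attractor. Condition (M2) is a variant of Hochman's exponential separation [15], and the last stage of our argument is an asymptotic coupling in the spirit of [16].

## III. Notation, Preliminaries and the Model

The letters $C$ and $c$ denote positive constants that may change from line to line. A function is *Dini continuous* if it has a non-decreasing modulus of continuity $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$. An invariant probability measure is *attractive* if the law of the state converges weakly to it from every initial law.

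**Definition 1 (Exponential iISS).** A system $x(k+1)=\mathcal W(x(k),u(k))$ with Lipschitz $\mathcal W$ is *exponentially iISS* if, for some $C$ and $\theta<1$, any two solutions with the same input satisfy $|x(k)-x'(k)|\le C\theta^k|x(0)-x'(0)|$.

By changing the input at one time after another, one obtains
$$|x(k)-x'(k)|\le C\theta^k|x(0)-x'(0)|+C\sum_{j<k}\theta^{k-j}|u(j)-u'(j)|. \tag{1}$$

There are $N\ge1$ agents. Agent $i$ has a state $x_i$ in a closed subset of a Euclidean space, finitely many transition maps $\mathcal W_{ij}$, and finitely many real output maps $\mathcal H_{il}$. Given the signal $\pi(k)\in\mathbb R$, it selects $j$ and $l$ with probabilities $p_{ij}(\pi(k))$ and $p'_{il}(\pi(k))$. All selections are conditionally independent. Then
$$x_i(k+1)=\mathcal W_{ij}(x_i(k)),\qquad y_i(k)=\mathcal H_{il}(x_i(k)),\qquad y(k)=\sum_i y_i(k).$$
The filter and the error are given by
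$$x_f(k+1)=\mathcal W_f(x_f(k),y(k)),\qquad \hat y(k)=\mathcal H_f(x_f(k),y(k)),\qquad e(k)=r-\hat y(k).$$
The controller consists of a stable part and an integrator:
$$x_c(k+1)=\mathcal W_c(x_c(k),e(k)),\qquad z(k+1)=z(k)+e(k),\qquad \pi(k)=h(x_f(k),x_c(k),z(k)).$$
The PI controller simulated in [1] is the case $x_c(k+1)=e(k)$ and $\pi=K_px_c+K_iz$.

A *symbol* $m$ lists the selections of all agents at one step. We write $q_m(\pi)$ for its probability and $A_m$ for its action on the joint agent state $a=(x_1,\dots,x_N)$. We assume the following throughout.

- (i) The maps $\mathcal W_{ij}$ and $\mathcal H_{il}$ are Lipschitz, and the $\mathcal H_{il}$ are bounded.
- (ii) The probability functions are Dini continuous.
- (iii) They are bounded away from zero, so that $q_m\ge\delta>0$.
- (iv) There is $\tilde c<1$ with $\sum_m q_m(\pi)|A_ma-A_ma'|\le\tilde c\,|a-a'|$ for all $a,a',\pi$.
- (v) The systems $\mathcal W_f$ and $\mathcal W_c$ are exponentially iISS, and $\mathcal H_f$ and $h$ are Lipschitz.

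Since $y$ is bounded, the pair $(x_f,x_c)$ can be confined to a compact invariant set containing any prescribed bounded set of initial values. We fix such a set.

## IV. The Closed Loop as Iterated Random Functions

Let $s=(a,x_f,x_c)$ be the *stable state*. It ranges over a closed set $S\subset\mathbb R^d$. The full state is $x=(s,z)\in S\times\mathbb R$, and the symbol $m$ acts by
$$F_m(s,z)=\big(f_m(s),\,z+e_m(s)\big)$$
with probability $q_m(h(x))$. Here $f_m$ is Lipschitz, and $e_m$ is bounded and Lipschitz. The transition operator $P$ of this chain is Feller. For a word $w$ of symbols, $f_w$ and $F_w$ are the compositions in which the first symbol acts first.

Let $\mathcal Q$ be the closed convex hull of the vectors $q(\pi)$. A law on symbol sequences is *admissible* if the conditional law of each symbol, given the earlier ones, lies in $\mathcal Q$. The closed loop generates an admissible law from every initial state. Unless a different coupling is specified, $X_k=(s_k,z_k)$ and $X'_k=(s'_k,z'_k)$ denote trajectories from $x$ and $x'$ driven by the same symbols.

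Let $\omega$ be a bounded Dini modulus for $q$ in the $\ell^1$ norm, and put
$$\varpi(t)=\omega(\sqrt t)+t^{1/4}.$$
This is again a Dini modulus, and it is Hölder if $\omega$ is.

**Lemma 1.** There are $C$ and $\theta<1$ such that, under every admissible law,
$$\mathbb E|s_k-s'_k|\le C\theta^k|s-s'|,\qquad \mathbb E|s_k|\le C(\theta^k|s|+1),\qquad \mathbb E\sup_k|X_k-X'_k|\le C|x-x'|. \tag{2}$$
If $|x-x'|\le t\le1$, the closed-loop laws of the first $n$ symbols from $x$ and from $x'$ have total variation distance at most
$$C\sqrt n\,\varpi(t). \tag{3}$$

*Proof.* Condition (iv) is linear in the probability vector, so it holds on $\mathcal Q$. Hence $\mathbb E|a_k-a'_k|\le\tilde c^{\,k}|a-a'|$. For a fixed point of reference $a^\circ$, it also gives $\mathbb E|a_{k+1}-a^\circ|\le\tilde c\,\mathbb E|a_k-a^\circ|+C$, which is the second bound in (2). The first bound follows by applying (1) to the filter and then to $x_c$. The third follows by summing the first over $k$.

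If $D\ge0$ and $\mathbb ED\le Ct$, Markov's inequality gives $\mathbb E\,\omega(D)^2\le\omega(\sqrt t)^2+C\sqrt t\le C\varpi(t)^2$. The relative entropy of two vectors $q,q'\in\mathcal Q$ is at most $\delta^{-1}\|q-q'\|_1^2$. By the chain rule and (2), the relative entropy of the two laws is at most $Cn\varpi(t)^2$. Pinsker's inequality gives (3). ∎

### A. The Objective

The loop is *predictable* if there are constants $\bar r_i$ such that, from every initial state,
$$\frac1k\sum_{j<k}y_i(j)\to\bar r_i\quad\text{almost surely.}$$
It is *fair* among a group of agents if their constants coincide. It is *regulated on average* if $\frac1k\sum_{j<k}\hat y(j)\to r$ almost surely from every initial state.

### B. A Motivating Negative Result

Some hypothesis beyond (i)–(v) is needed. The following is the obstruction of [2], written so as to allow a change of variable.

**Proposition 1.** Suppose that there are a continuous $g:S\to\mathbb R$ and numbers $\alpha>0$ and $r_0$ such that
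$$e_m(s)+g(f_ms)-g(s)\in r_0+\alpha\mathbb Z\qquad\text{for all }m\text{ and }s.$$
Then the loop has no attractive invariant measure.

*Proof.* Modulo $\alpha$, the quantity $z_k+g(s_k)$ equals $z_0+g(s_0)+kr_0$. Two different initial values on this circle stay at a fixed positive distance. ∎

The proposition applies, with $g=0$, whenever the error takes finitely many rational values. This can happen with memoryless on/off agents and strictly convex losses.

It also applies to identical ramping agents $x_i(k+1)=\lambda x_i(k)+(1-\lambda)j_i(k)$, with $j_i(k)\in\{0,1\}$, if there are no losses and $\hat y=\sum_ix_i$. In that case take $g=-\sum_ix_i/(1-\lambda)$, $\alpha=1$, and $r_0=r$.

Thus neither non-linearity nor memory is sufficient by itself.

## V. The Main Result

For two stable states driven by the same symbols $m_0,m_1,\dots$, define the *offset*
$$\Delta(s,s')=\sum_{k\ge0}\big(e_{m_k}(s_k)-e_{m_k}(s'_k)\big).$$
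It is the lasting effect on the integrator of starting from $s$ rather than $s'$. By (2), the series converges almost surely under every admissible law. In the lossless example above, the offset does not depend on the symbols. We require that it does.

**Definition 2 (Non-linear memory).** The loop has *non-linear memory* if there are

- pseudo-metrics $\rho$ and $\sigma$ on $S$, each bounded by a multiple of the distance,
- two symbols $m_+$ and $m_-$, and
- constants $0<\vartheta<\lambda<1$ and $0<c_0<1<C_0$,

such that the following hold for all $s,s'\in S$ and all admissible laws.

- (M1) $\rho(f_ms,f_ms')\ge\lambda\rho(s,s')$ for every $m$, and $\mathbb E\,\sigma(s_k,s'_k)\le C_0\vartheta^k|s-s'|$ for every $k$.
- (M2) $\rho(f_{m_+v}s,f_{m_-v'}s)\ge c_0^{\,n+1}$ for all words $v,v'$ of the same length $n\ge0$.
- (M3) If $0<\rho(s,s')\le c_0$ and $\sigma(s,s')\le c_0\rho(s,s')$, then two independent copies $\Delta,\Delta'$ of the offset satisfy
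$$\mathbb P\big(c_0\rho(s,s')\le|\Delta-\Delta'|\le C_0\rho(s,s')\big)\ge c_0.$$

Here $\rho$ measures a part of the state that is forgotten gradually, and $\sigma$ measures a remainder that is forgotten faster. By (M2), later decisions cannot erase one particular decision too precisely. By (M3), a difference in the gradual part produces a random offset of comparable size. The definition does not involve $h$, so it does not depend on the gains. We verify it in Section VI.

**Theorem 1.** Assume (i)–(v) and non-linear memory.

- (a) The loop has at most one invariant probability measure. It has one if and only if $(z_k)$ is bounded in probability for at least one initial state.
- (b) If the invariant measure $\mu$ exists, it is attractive. For every initial state and every bounded continuous $\varphi$,
$$\frac1k\sum_{j<k}\varphi(X_j)\to\mu(\varphi)\quad\text{almost surely.}$$
The loop is predictable and regulated on average. It is fair among agents that have the same state set, maps, and probability functions.
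- (c) Suppose that $S$ is compact and that, for some $T$ and $Z$,
$$\operatorname{sign}(z)\,\mathbb E_{(s,z)}[z_T-z]\le-1\qquad\text{for all }s\in S\text{ and }|z|\ge Z. \tag{4}$$
Then $\mu$ exists. If, in addition, the probability functions are Hölder continuous, there are $C,b,\kappa>0$ such that, for all bounded Lipschitz $\varphi$,
$$|P^k\varphi(s,z)-\mu(\varphi)|\le Ce^{\kappa|z|}e^{-b\sqrt k}\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big).$$

We first show that the loop damps test functions that oscillate rapidly in $z$. By duality, two nearby copies of the loop can then be coupled so that they become much closer. Under Dini's condition this step can be repeated indefinitely.

### A. Two Consequences of Non-linear Memory

**Lemma 2.** Under every admissible law, for all $s'\in S$ and $k\ge n\ge1$,
$$\mathbb P\big(\rho(s_k,s')<c_0^{\,n}/2\big)\le(1-\delta)^n.$$

*Proof.* Condition on the first $k-n$ symbols, and consider the words of length $n$ that lead into the indicated ball. By (M2) and the triangle inequality, two such words cannot have a common prefix that is followed by $m_+$ in one and by $m_-$ in the other. So after every prefix, at least one symbol makes the event impossible. That symbol has conditional probability at least $\delta$. ∎

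**Lemma 3.** There are $\gamma,c>0$ such that the following holds for all large $|\xi|$. If $\rho(s,s')\ge|\xi|^{-\gamma}$ and $|s-s'|\le|\xi|^\gamma$, then under every admissible law
$$\big|\mathbb E\,e^{\mathrm i\xi\Delta(s,s')}\big|\le1-c.$$

*Proof.* Since $\vartheta<\lambda$, we can choose $\gamma\in(0,1)$ with $(1-\gamma)\log\vartheta/\log\lambda>1+\gamma$. Write $\rho_k=\rho(s_k,s'_k)$ and $\sigma_k=\sigma(s_k,s'_k)$.

Let $K$ be the first time at which $\rho_k\le1/(C_0|\xi|)$. It is finite almost surely by (2), and it is positive when $|\xi|$ is large. By (M1),
$$\rho_K\ge\frac{\lambda}{C_0|\xi|},\qquad K\ge K_0:=\frac{(1-\gamma)\log|\xi|}{\log(1/\lambda)}.$$
Also $\mathbb E\sigma_K\le\sum_{k\ge K_0}C_0\vartheta^k|\xi|^\gamma=o(1/|\xi|)$. So, with probability at least $1/2$, the pair $(s_K,s'_K)$ meets the requirements of (M3).

Condition on such a history up to time $K$. The conditional law of the remaining symbols is admissible, and the first $K$ terms of the offset are fixed. By (M3), two conditionally independent copies of the offset satisfy
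$$c_0\lambda/C_0\le|\xi|\,|\Delta-\Delta'|\le1$$
with probability at least $c_0$. The squared modulus of the conditional characteristic function is the conditional mean of $\cos\xi(\Delta-\Delta')$. It is therefore at most $1-c_0\big(1-\cos(c_0\lambda/C_0)\big)$. Averaging over the histories proves the lemma. ∎

### B. Damping of High Frequencies

The *spectrum* of a bounded function of $z$ is the support of its distributional Fourier transform. Translation preserves the spectrum, and the spectrum of a product lies in the sum of the spectra. We use Bernstein's inequality: if $g$ is bounded and has spectrum in $[-W,W]$, then $\|g'\|_\infty\le W\|g\|_\infty$.

To limit the mixing of frequencies by the feedback, we smooth the probabilities. Fix a Schwartz probability density $\chi$ with spectrum in $[-1,1]$. Let $H$ be a large parameter and put $B=H^\eta$, where $\eta\in(0,1)$ is chosen below. Define
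$$\tilde q(s,z)=\iint q\big(h(s,z-t/B)-t'/B\big)\,\chi(t)\chi(t')\,dt\,dt'.$$
Then $\tilde q$ takes values in $\mathcal Q$ and is $CB$-Lipschitz. As a function of $z$, it has spectrum in $[-B,B]$. It differs from $q\circ h$ by at most $C\varpi(1/B)$.

Let $\tilde P$ be the transition operator with the maps $F_m$ and the probabilities $\tilde q_m$. The entropy argument of Lemma 1 gives
$$\|P^n\varphi-\tilde P^n\varphi\|_\infty\le C\sqrt n\,\varpi(1/B)\,\|\varphi\|_\infty. \tag{5}$$
By (2) and the Lipschitz bound on $\tilde q$, the $\tilde P$-laws of the first $n$ symbols from $x$ and from $x'$ have total variation distance at most
$$CnB|x-x'|. \tag{6}$$

**Lemma 4.** There are $\eta\in(0,1)$ and integers $n(H)$, comparable to $(\log H)^2$, such that the following holds for all large $H$. Let $\psi:S\times\mathbb R\to\mathbb C$ satisfy $|\psi|\le1$ and $\operatorname{Lip}\psi\le H^4$. Suppose that every $\psi(s,\cdot)$ has spectrum in $[\xi-1,\xi+1]$, where $H^{1/3}\le|\xi|\le H^6$. Then
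$$|\tilde P^{n(H)}\psi(s,z)|\le CH^{-6}\qquad\text{for all }|s|\le H^6\text{ and }z\in\mathbb R.$$

*Proof.* Put $\psi_k=\tilde P^k\psi$ and $M_k=\sup\{|\psi_k(s,z)|:|s|\le H^6\}$. We consider only $k\le(\log H)^3$.

We have $|\psi_k|\le1$, and $\operatorname{Lip}\psi_k\le CH^4$ by (2) and (6). The spectrum of $\psi_k(s,\cdot)$ lies within $W=1+B(\log H)^3$ of $\xi$. Applying Bernstein's inequality to $e^{-\mathrm i\xi z}\psi_k(s,z)$ gives
$$\big|\psi_k(s,z')-e^{\mathrm i\xi(z'-z)}\psi_k(s,z)\big|\le WM_k|z'-z|\qquad(|s|\le H^6). \tag{7}$$

Take $\ell=\lceil C_1\log H\rceil$, with $C_1$ so large that $\theta^\ell\le H^{-10}$ and $c_0^{\,\ell}\le H^{-\gamma/3}$. We shall prove that
$$M_{k+2\ell}\le(1-c)M_k+CH^{-6}. \tag{8}$$
Iterating (8) $\lceil C_2\log H\rceil$ times, with $C_2$ large, then proves the lemma.

*Step 1: cells.* Start the $\tilde P$-chain at $x=(s,z)$ with $|s|\le H^6$. Apply Lemma 2 with the largest $n$ for which $c_0^{\,n}/2\ge H^{-\gamma/3}$. This gives $\beta\in(0,1)$, independent of $\eta$, such that
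$$\mathbb P\big(\rho(s_\ell,s')<H^{-\gamma/3}\big)\le H^{-\beta}\qquad\text{for all }s'\in S. \tag{9}$$

Set $\eta=\beta/(4d+4)$. Partition $S\times\mathbb R$ into cells, using cubes of side $\tau=H^{-2\eta}$. By (2), there is a constant $R$ with $\mathbb P(|s_\ell|\le R)\ge3/4$. Moreover, $|z_\ell-z|\le C\ell$. At most $C\ell H^{\beta/2}$ cells meet the region described by these two bounds.

Call such a cell $Q$ *good* if $\mathbb P(X_\ell\in Q)\ge2H^{-\beta}$. For large $H$, the good cells have total probability at least $1/2$. Let $Y,Y'$ be independent samples of $X_\ell$ conditioned on a good cell. By (9), their stable components are at $\rho$-distance at least $H^{-\gamma/3}\ge|\xi|^{-\gamma}$ with probability at least $1/2$.

*Step 2: one law for the whole cell.* Fix a good cell $Q$ and a point $x_Q\in Q$. Let $w$ be the first $\ell$ symbols of the $\tilde P$-chain from $x_Q$. Write $Z_w(Y)$ for the integrator component of $F_wY$. We claim that, for every $Y\in Q$,
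$$\tilde P^\ell\psi_k(Y)=\mathbb E_w\Big[e^{\mathrm i\xi(Z_w(Y)-Z_w(x_Q))}\,\psi_k(F_wx_Q)\Big]+o(1)M_k+O(H^{-6}). \tag{10}$$

Under any admissible law, the final stable states from $Y$ and from $x_Q$ exceed $H^6$ in norm with probability $O(H^{-6})$. On that event we use $|\psi_k|\le1$. Outside it, we make three replacements.

1. Replacing the law of the symbols from $Y$ by the law of $w$ costs $C\ell B\tau M_k$, by (6).
2. Replacing the stable component of $F_wY$ by that of $F_wx_Q$ costs $CH^4\theta^\ell\le CH^{-6}$, by (2).
3. Replacing $Z_w(Y)$ by $Z_w(x_Q)$ and inserting the phase costs $CW\tau M_k$, by (7) and (2).

Both $\ell B\tau$ and $W\tau$ tend to zero as $H\to\infty$. This proves (10).

*Step 3: cancellation.* Take $Y,Y'$ as in Step 1, independent of $w$. By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E_w\big|\mathbb E_Ye^{\mathrm i\xi Z_w(Y)}\big|\Big)^2\le\mathbb E_{Y,Y'}\Big|\mathbb E_w\,e^{\mathrm i\xi(Z_w(Y)-Z_w(Y'))}\Big|. \tag{11}$$
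For fixed $Y$ and $Y'$, the difference $Z_w(Y)-Z_w(Y')$ is a constant plus the first $\ell$ terms of their offset. Adding the remaining terms changes the inner expectation by at most $C|\xi|\theta^\ell=o(1)$. By Step 1 and Lemma 3, the right-hand side of (11) is therefore at most $1-c$.

Averaging (10) over $Y$ now gives, for every good cell,
$$\big|\mathbb E[\psi_k(X_{2\ell})\mid X_\ell\in Q]\big|\le(1-c)M_k+CH^{-6}.$$
The other cells together contribute at most $M_k$ times their probability, plus $CH^{-6}$. Summing over the cells proves (8). ∎

### C. Coupling of Nearby States

Put $\varepsilon(H)=(\log H)\,\varpi(H^{-\eta})$.

**Lemma 5.** Let $H$ be large, $|x-x'|\le1/H$, and $|s|,|s'|\le H$. The closed loops from $x$ and $x'$ can be coupled over $n=n(H)$ steps so that
$$\mathbb P\big(|X_n-X'_n|>H^{-4}\big)\le C\varepsilon(H).$$

*Proof.* We use Kantorovich–Rubinstein duality for the metric $\min(1,H^4|x-x'|)$. It suffices to prove
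$$|P^n\varphi(x)-P^n\varphi(x')|\le C\varepsilon(H)$$
whenever $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le H^4$. A coupling of the end points extends to the paths by conditioning on the end points.

Fix a smooth even function $\phi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_\Xi$ be the convolution in $z$ with multiplier $\phi(\cdot/\Xi)$. Write
$$\varphi=V_{\sqrt H}\varphi+\big(V_{H^5}-V_{\sqrt H}\big)\varphi+\big(\varphi-V_{H^5}\varphi\big)=:\varphi_1+\varphi_2+\varphi_3.$$
The Lipschitz bound on $\varphi$ gives $\|\varphi_3\|_\infty\le C/H$.

The function $\varphi_1$ is bounded by $C$. It is $C\sqrt H$-Lipschitz in $z$ and $CH^4$-Lipschitz in $s$. By Lemma 1,
$$|P^n\varphi_1(x)-P^n\varphi_1(x')|\le C\sqrt n\,\varpi(1/H)+CH^{-1/2}+CH^4\theta^n\le C\varepsilon(H).$$

The spectrum of $\varphi_2$ lies in $\sqrt H\le|\xi|\le2H^5$. Take a smooth partition of unity made of the integer translates of one function supported in $[-1,1]$. It splits $\varphi_2$ into at most $CH^5$ pieces. After division by a fixed constant, each piece satisfies the hypotheses of Lemma 4. Hence $|\tilde P^n\varphi_2|\le C/H$ at $x$ and at $x'$. By (5), $|P^n\varphi_2|\le C\varepsilon(H)$ at both points. ∎

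Let $H_j=2^{2^j}$, $n_j=n(H_j)$, and $\varepsilon_j=\varepsilon(H_j)$. Then $n_j$ is comparable to $4^j$. Dini's condition gives $\sum_k\varpi(2^{-\eta k})<\infty$. By Cauchy condensation,
$$\sum_j\varepsilon_j<\infty. \tag{12}$$

**Lemma 6.** For every $R$ and $\epsilon>0$, there is $t>0$ such that the following hold whenever $|s|,|s'|\le R$ and $|x-x'|\le t$.

- (a) For all $k$ and all bounded Lipschitz $\varphi$, we have $|P^k\varphi(x)-P^k\varphi(x')|\le\epsilon\,(\|\varphi\|_\infty+\operatorname{Lip}\varphi)$.
- (b) The two loops can be coupled so that, with probability at least $1-\epsilon$, their distance tends to zero along a set of times of density one.

*Proof.* By (12), there are positive integers $K_j\to\infty$ with $\sum_j\sqrt{K_j}\,\varepsilon_j<\infty$. Put $t=H_J^{-2}$ for a large $J$, and run stages $j=J,J+1,\dots$. Stage $j$ starts at distance at most $H_j^{-2}$ and has two parts.

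1. Couple the next $K_jn_j$ symbols of the two loops maximally. This part succeeds if the two words agree, the distance stays at most $1/H_j$, and both stable states end with norm at most $H_j$.
2. Apply Lemma 5 with $H=H_j$. This part succeeds if the final distance is at most $H_j^{-4}=H_{j+1}^{-2}$.

After a failure, let the loops continue independently. Each coordinate is then a copy of the closed loop. By Lemmas 1 and 5 and Markov's inequality, the first failure occurs in stage $j$ with probability at most
$$C\sqrt{K_jn_j}\,\varpi(H_j^{-2})+C(1+R)/H_j+C\varepsilon_j\le C_R\sqrt{K_j}\,\varepsilon_j.$$
The sum of these bounds over $j\ge J$ tends to zero as $J\to\infty$.

The second parts occupy a set of times of density zero, because $\sum_{i\le j}n_i\le Cn_j=o(K_jn_j)$. This proves (b).

For (a), let time $k$ fall in stage $j$, and prolong the first part of that stage to cover the whole stage. The failure bound changes only by a constant factor. If there is no failure, the distance at time $k$ is at most $1/H_J$. ∎

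The number $t$ does not depend on $z$ or $z'$. We use this uniformity below.

### D. Bringing Distant States Together

**Lemma 7.** There is $R_0$ with the following property. Fix a compact set of pairs of states and $\epsilon\in(0,1)$. For all large $k$, every pair $(x,x')$ in the set admits words $w,w'$ of length $k$ such that $|F_wx-F_{w'}x'|\le\epsilon$ and both stable components have norm at most $R_0$.

*Proof.* Draw the symbols independently from one fixed vector in $\mathcal Q$. By (2), the stable state then has a unique stationary law $\nu$ (cf. [17]), which is therefore ergodic. Fix $s_*\in\operatorname{supp}\nu$. From $\nu$-almost every start, the stable state almost surely visits each neighbourhood of $s_*$ infinitely often. By (2), any two stable trajectories with common symbols approach each other almost surely. Hence, from any two starts, they visit each neighbourhood of $s_*$ simultaneously at arbitrarily late times.

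Let $E_u$ be the increment of $z$ along the word $u$, started from $s_*$. Let $\Gamma$ be the set of numbers $\alpha$ with the following property: for every $\epsilon'>0$, there are words $u,u'$ of equal length with
$$|f_us_*-s_*|<\epsilon',\qquad|f_{u'}s_*-s_*|<\epsilon',\qquad|E_u-E_{u'}-\alpha|<\epsilon'.$$
This set is closed and symmetric, and it contains $0$. It is also closed under addition. Indeed, we can concatenate two pairs of words, choosing the second pair first and then choosing the first pair accurately enough for continuity to apply. So $\Gamma$ is a closed subgroup of $\mathbb R$.

Put $s_\pm=f_{m_\pm}s_*$. By the first paragraph,
$$e_{m_+}(s_*)-e_{m_-}(s_*)+\Delta(s_+,s_-)\in\Gamma\quad\text{almost surely.}$$
If $\Gamma$ were discrete, the characteristic function of this offset would have modulus one at arbitrarily large frequencies. That contradicts Lemma 3, because $\rho(s_+,s_-)\ge c_0$. Hence $\Gamma=\mathbb R$.

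Now take any $x,x'$. Along a typical common sequence, $z_k-z'_k$ tends to some $\alpha$, and the two stable states return together arbitrarily close to $s_*$. Choose words $u,u'$ that realise $-\alpha$ accurately, and append them at a sufficiently late and close return. The two full states then end as close together as we wish, with stable components near $s_*$.

The same words work for all pairs near $(x,x')$, so finitely many pairs of words serve the compact set. Finally, for any prescribed length, (2) and Markov's inequality provide a common continuation that multiplies the distance by at most a fixed constant and ends with the stable states in a fixed ball. This gives all large lengths $k$. ∎

### E. Proof of Theorem 1

*Parts (a) and (b).* If $(z_k)$ is bounded in probability from one initial state, the laws of $X_k$ are tight by (2). The Krylov–Bogolyubov theorem then gives an invariant probability measure.

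Conversely, suppose that an invariant probability measure exists, and take an ergodic one, $\mu$. We prove that $\mu$ is attractive. This implies uniqueness, and it implies boundedness in probability from every initial state.

*Step 1: the support.* By continuity and (iii), every $F_m$ maps $\operatorname{supp}\mu$ into itself. Choose $x^\circ$ from which the trajectory almost surely visits, infinitely often, every open set that meets $\operatorname{supp}\mu$. By (iii), every $F_wx^\circ$ has the same property.

Let $x$ be any state. Lemma 7 gives words with $|F_wx^\circ-F_{w'}x|\le\epsilon$. Continue both states with the symbols generated by the loop from $F_wx^\circ$. By (2), they stay within $C\epsilon$ of each other with positive probability. Since $\epsilon$ is arbitrary, every point of $\operatorname{supp}\mu$ lies in the closure of the set reachable from $x$.

The maps $F_m$ commute with translations of $z$, and $x$ was arbitrary. So this closure also contains every translate of $\operatorname{supp}\mu$ in the $z$ direction. Taking $x\in\operatorname{supp}\mu$, we find
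$$\operatorname{supp}\mu=S_0\times\mathbb R$$
for a closed invariant set $S_0\subset S$. By comparison with a stable trajectory started in $S_0$, (2) gives, from every initial state,
$$\mathbb E\operatorname{dist}(X_k,\operatorname{supp}\mu)\to0. \tag{13}$$

*Step 2: convergence on the support.* Let $\varphi$ be bounded and Lipschitz, with $\mu(\varphi)=0$. The norms $\|P^k\varphi\|_{L^2(\mu)}$ decrease to a limit $L$. By Lemma 6(a), every subsequence of $(P^k\varphi)$ has a further subsequence that converges locally uniformly. Its limit $g$ is uniformly continuous on each set $\{|s|\le R\}\times\mathbb R$. It satisfies $\mu(g)=0$ and $\|P^jg\|_{L^2(\mu)}=L$ for all $j\ge0$.

Since these norms are equal, $g(X_j)$ has zero conditional variance given $X_0\sim\mu$. By continuity and (iii),
$$P^jg(x)=g(F_wx)\qquad\text{for all }x\in\operatorname{supp}\mu\text{ and all words }w\text{ of length }j.$$
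Lemma 7 now gives $P^jg(x)-P^jg(x')\to0$ for all $x,x'\in\operatorname{supp}\mu$. The integral of the square of this difference against $\mu\otimes\mu$ equals $2L^2$, so $L=0$. Hence every such limit $g$ vanishes on $\operatorname{supp}\mu$, and $P^k\varphi\to0$ there.

*Step 3: all initial states.* Write $P^{k+j}\varphi(x)=\mathbb E\,P^j\varphi(X_k)$. By (13) and (2), for large $k$ the state $X_k$ is, with high probability, close to the support and has a bounded stable component. Step 2 and Lemma 6(a) then show that $\limsup_j|P^{k+j}\varphi(x)|$ tends to zero as $k\to\infty$. This quantity does not depend on $k$, so it is zero. By dominated convergence, $\mu$ attracts every initial law.

*Step 4: time averages.* For bounded Lipschitz $\varphi$, let $p(x)$ be the probability that the time averages of $\varphi$ from $x$ converge to $\mu(\varphi)$. Then $p=Pp$. By Birkhoff's theorem, $p=1$ on a dense subset of $\operatorname{supp}\mu$. Lemma 6(b), together with (13) and (2), gives $p(x)=\mathbb E\,p(X_k)\to1$. So $p\equiv1$. Applying this to a countable convergence-determining family shows that the empirical measures converge weakly to $\mu$ almost surely.

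The conditional mean of $y_i(k)$, given the past, is a bounded continuous function of $X_k$. The strong law for bounded martingale differences therefore gives predictability. In the same way, the averages of $e(k)$ converge almost surely to a constant. These averages equal $(z_k-z_0)/k$, and $(z_k)$ is bounded in probability, so the constant is zero.

Exchanging two identical agents preserves $P$. By uniqueness it preserves $\mu$, so the two agents have the same long-run average.

*Part (c).* Let $U(s,z)=e^{\kappa|z|}$. The increments of $z$ are bounded. So for small $\kappa$, condition (4) and Taylor's formula give
$$P^TU\le(1-\kappa/2)U+C,\qquad\text{and hence}\qquad\sup_kP^kU\le CU. \tag{14}$$
Thus $\mu$ exists and $\mu(U)<\infty$.

Let $\mathcal D=\{U(x)+U(x')\le R_1\}$, with $R_1$ large. Consider two independent loops observed at multiples of $T$. By (14), their hitting time $\Theta_0$ of this compact set satisfies
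$$\mathbb Ee^{b_0\Theta_0}\le U(x)+U(x') \tag{15}$$
for some $b_0>0$.

Now assume Hölder continuity, so that $\varepsilon_j\le Ce^{-c2^j}$. Use the stages of Lemma 6 with $K_j=1$. Choose $J$ so that their total failure probability is at most $1/2$. By Lemma 7, there is $k_0$ such that two independent loops from $\mathcal D$ are within $H_J^{-2}$ at time $k_0$ with probability at least $\delta^{2k_0}$.

An *attempt* starts in $\mathcal D$ with these $k_0$ independent steps. If they bring the loops within $H_J^{-2}$, it continues with the stages $J,J+1,\dots$. The probability that it never fails is at least $p_0=\delta^{2k_0}/2$. After a failure, we complete the current stage independently, wait for $\mathcal D$, and begin another attempt.

Let $\Theta$ be the duration of a failed attempt, including the wait that follows it. Stage $j$ ends at a deterministic time, at most $C4^j$, after the attempt begins. For $b\le1$, (15) shows that the wait contributes a factor of at most $C(U(X)+U(X'))^{1/2}$ to the conditional mean of $e^{b\sqrt\Theta}$, where $X,X'$ are the states at the start of the wait. By the Cauchy–Schwarz inequality and (14),
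$$\mathbb E\big[e^{b\sqrt\Theta};\ \text{failure}\big]\le C+C\sum_{j\ge J}e^{Cb2^j}\varepsilon_j^{1/2}.$$
For small $b$, this is bounded uniformly over $\mathcal D$. The probability of failure is at most $1-p_0$. So, by Hölder's inequality, a further decrease of $b$ makes the left-hand side at most $1-p_0/2$.

Let $\Theta_*$ be the starting time of the successful attempt. Since the square root is subadditive, summing over the number of failed attempts gives
$$\mathbb Ee^{b\sqrt{\Theta_*}}\le C\big(U(x)+U(x')\big).$$

The coupling is made of blocks whose lengths are known when they begin: blocks of $T$ steps, blocks of $k_0$ steps, and stages. Let $\zeta$ be the last block boundary not after time $k$. Then
$$P^k\varphi(x)-P^k\varphi(x')=\mathbb E\big[P^{k-\zeta}\varphi(X_\zeta)-P^{k-\zeta}\varphi(X'_\zeta)\big].$$
If $k$ is large and $\Theta_*\le k/2$, then $\zeta$ is the start of a stage $j$ with $2^j\ge c\sqrt k$. In that case $k-\zeta\le2n_j$ and $|X_\zeta-X'_\zeta|\le H_j^{-2}$. By Lemma 1, the integrand is then at most $C\varepsilon_j(\|\varphi\|_\infty+\operatorname{Lip}\varphi)$ in modulus, and $\varepsilon_j\le Ce^{-c\sqrt k}$.

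The event $\Theta_*>k/2$ has probability at most $C(U(x)+U(x'))e^{-b\sqrt{k/2}}$. Integrating in $x'$ against $\mu$, and decreasing $b$, completes the proof. ∎

## VI. Test Cases

We verify Definition 2 for three classes of loops, and then verify (4). In each class, (M3) comes from the following criterion, in which $\rho=\rho(s,s')$ and $\sigma=\sigma(s,s')$.

**Lemma 8.** Suppose that $\Delta(s,s')$ is the sum of a constant, a function $\Phi(w)$ of the symbol sequence, and a remainder. Suppose that there are $c_1,C_1>0$ and $\theta_1<1$ such that the following hold, uniformly in $s$, $s'$, and the admissible law.

- The oscillation of $\Phi$ over all sequences is at least $c_1\rho$.
- For each $L\ge0$, its oscillation over sequences with given first $L$ symbols is at most $C_1\theta_1^L\rho$.
- The mean absolute value of the remainder is at most $o(\rho)+C_1\sigma$ as $\rho\to0$.

Then (M3) holds.

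*Proof.* Choose $L$ with $C_1\theta_1^L\le c_1/8$. There are two prefixes of length $L$ on which the values of $\Phi$ differ by at least $c_1\rho/2$ and at most $C_1\rho$. Two independent sequences have these respective prefixes with probability at least $\delta^{2L}$. If $\rho$ and $\sigma/\rho$ are small, each of the two remainders exceeds $c_1\rho/8$ in modulus with probability at most $\delta^{2L}/4$. So $c_1\rho/4\le|\Delta-\Delta'|\le2C_1\rho$ with probability at least $\delta^{2L}/2$. ∎

In Sections VI-A and VI-C, $\hat y$ is the output of a stable linear filter of unit DC gain. Its input is $G(y)=y+\text{losses}(y)$, where $G$ is continuously differentiable. Summing the impulse response of the filter gives
$$\Delta(s,s')=\text{constant}+\sum_{k\ge0}\big(G(y'(k))-G(y(k))\big), \tag{16}$$
where the constant depends only on the two initial filter states.

### A. Ramping DERs with Convex Losses

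A *ramping DER* has a rating $\bar y_i>0$, a rate $\lambda_i\in(0,1)$, and the dynamics
$$x_i(k+1)=\lambda_ix_i(k)+(1-\lambda_i)\,\bar y_i\,j_i(k),\qquad y_i=x_i\in[0,\bar y_i],\qquad j_i(k)\in\{0,1\}.$$

**Proposition 2.** There is a set $\Lambda\subset(0,1)$ of full Lebesgue measure, containing every rational number in $(0,1)$, with the following property. The loop has non-linear memory whenever:

- $G$ is strictly convex or strictly concave;
- some ramping DER has its rate $\lambda_*$ in $\Lambda$, and the ramping DERs with this rate have commensurable ratings;
- the agents that are not ramping DERs, if any, jointly satisfy (iv) with a constant $\vartheta<\min_i\lambda_i$.

The other ramping DERs may have arbitrary rates and ratings. Memoryless agents always meet the last condition.

*Proof.* For each distinct rate $\lambda$, put $D_\lambda=\sum_{i:\lambda_i=\lambda}(x'_i-x_i)$. Let $\rho=\sum_\lambda|D_\lambda|$, and let $\sigma$ be the distance between the states of the remaining agents. Then (M1) holds with the constant $\min_i\lambda_i$.

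For (M2), write the ratings of the DERs of rate $\lambda_*$ as integer multiples of a common unit, with greatest common divisor one. Let $m_\pm$ differ only in the decision of one of these DERs. After the words $m_+v$ and $m_-v'$, the quantity $D_{\lambda_*}$ is a fixed non-zero multiple of $p(\lambda_*)$. Here $p$ is an integer polynomial of degree $n$ whose coefficients are bounded independently of $n$. Up to sign, its leading coefficient is the integer rating of the chosen DER. We need $|p(\lambda_*)|\ge c^{\,n+1}$.

Suppose first that $\lambda_*=\alpha/\beta$ in lowest terms. Choose a DER whose integer rating is not divisible by $\beta$. Then $\beta^np(\lambda_*)$ is an integer that is non-zero modulo $\beta$. Hence $|p(\lambda_*)|\ge\beta^{-n}$.

For almost every $\lambda_*$, we use a standard argument. Fix an integer bound $A$ on the coefficients and a compact interval $I\subset(0,1)$. Write $p(t)=t^kp_0(t)$ with $|p_0(0)|\ge1$. Fix a disc about the origin, of radius less than one, that contains $I$ in its interior. By Jensen's formula, $p_0$ has at most $K=K(A,I)$ zeros in this disc. Dividing out these zeros and applying Harnack's inequality gives
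$$|p_0(t)|\ge c\min\big(1,\operatorname{dist}(t,\text{these zeros})\big)^K\qquad(t\in I).$$
There are at most $(2A+1)^{n+1}$ polynomials of degree $n$. By the Borel–Cantelli lemma, almost every $t\in I$ is at distance at least $(4A+2)^{-n}$ from all these zeros for all large $n$. If $t$ is also transcendental, the required bound holds for all $n$. Taking countably many $A$ and $I$ defines $\Lambda$.

For (M3), put $d_k=\sum_\lambda\lambda^kD_\lambda$ and
$$\Phi(w)=\sum_{k\ge0}d_k\,G'(y(k)).$$
By (16) and the uniform continuity of $G'$ on bounded sets, the remainder satisfies the bound in Lemma 8. The upper bound on oscillations holds with $\theta_1=\max_i\lambda_i$.

For the lower bound, fix a vector $D\ne0$. The rates are positive and distinct, so $d_k$ is non-zero and of constant sign for all $k$ beyond some $k_0$. Take two sequences $w,w'$ that agree, except that from time $k_0$ onwards all ramping DERs are on in $w$ and off in $w'$. Their outputs coincide up to time $k_0$. Afterwards the output under $w$ exceeds the output under $w'$ by at least a positive constant. Since $G'$ is strictly monotone and the outputs are bounded,
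$$|\Phi(w)-\Phi(w')|\ge c\sum_{k>k_0}|d_k|>0,$$
uniformly in $s$. The function $\Phi$ is linear in $D$ with uniformly bounded coefficients, so a positive lower bound persists near $D$. Compactness of the sphere $\rho=1$ gives $c_1$. ∎

### B. Memoryless DERs with a Modified Filter

Suppose that the output $y(k)$ is determined by the current symbol and takes at least two values. Let $y_{\rm gap}$ be the least distance between distinct values, and let $y_{\rm range}$ be the greatest.

Let $\hat y_0$ be the output of a stable linear filter driven by $y$ and by losses that depend on $y$, such as a moving average. Proposition 1 may apply to this loop. Add one filter state, confined to the convex hull of the values of $y$:
$$\tilde y(k+1)=\lambda\tilde y(k)+(1-\lambda)y(k),\qquad\hat y=\hat y_0+\epsilon\,\tilde y^{\,2}.$$

**Proposition 3.** For every $\epsilon\ne0$ and every $0<\lambda<y_{\rm gap}/(y_{\rm gap}+y_{\rm range})$, the modified loop has non-linear memory.

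*Proof.* Take $\rho=|\tilde y-\tilde y'|$ and $\sigma=0$. Then (M1) holds.

Let $m_\pm$ be symbols with different outputs. By considering the last time at which the outputs differ, we see that the distance in (M2) is at least $\lambda^n\big((1-\lambda)y_{\rm gap}-\lambda y_{\rm range}\big)$. The bracket is positive.

Up to a constant, the offset is exactly
$$\Phi(w)=2\epsilon\,(\tilde y'-\tilde y)\sum_{k\ge0}\lambda^k\tilde y(k).$$
The upper bound in Lemma 8 is immediate. The lower bound follows by comparing the sequence of maximal outputs with the sequence of minimal outputs. ∎

### C. Non-linear Agents

**Proposition 4.** Let the agents have compact convex state sets with non-empty interior, and continuously differentiable transition and output maps. Suppose that:

- for some $0<\lambda\le\lambda'<1$, every symbol satisfies $\lambda|a-a'|\le|A_ma-A_ma'|\le\lambda'|a-a'|$;
- one agent has at least two transition maps, and the images of its transition maps are pairwise disjoint;
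- at the fixed point $a_*$ of some $A_{m_*}$, the differences $\Psi(a_*,w)-\Psi(a_*,w')$ span the space of joint agent states, where $\Psi(a,w)=\sum_{k\ge0}\nabla_aG(y(k))$ along the sequence $w$.

Then the loop has non-linear memory.

*Proof.* Take $\rho=|a-a'|$ and $\sigma=0$. Then (M1) holds. Let $m_\pm$ select different transition maps for the distinguished agent. Just after the last step at which the two words select different maps for it, its two states are at least a fixed distance apart. Each later step reduces their distance by at most the factor $\lambda$. This gives (M2).

Put $\Phi(w)=\langle a'-a,\Psi(a,w)\rangle$. The series for $\Psi$ converges uniformly and geometrically, and $\Psi$ is continuous in $a$ uniformly in $w$. By (16), the last two requirements of Lemma 8 hold.

The spanning property holds in a neighbourhood of $a_*$. Repeating $m_*$ brings any $a$ into this neighbourhood, with an invertible Jacobian. So $\langle v,\Psi(a,\cdot)\rangle$ is non-constant for every $a$ and every unit vector $v$. Its oscillation is continuous in $(a,v)$, and compactness gives a uniform lower bound. ∎

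### D. PI Control with a Feasible Reference

**Corollary 1.** Assume (i)–(v) and the hypotheses of one of Propositions 2–4, with compact agent state sets. Suppose that $q(\pi)\to q^\pm$ as $\pi\to\pm\infty$. Let $\hat y^\pm$ be the stationary mean of $\hat y$ when the symbols are independent with law $q^\pm$, and suppose that
$$\hat y^-<r<\hat y^+.$$
Then every PI controller with $K_p\in\mathbb R$ and $K_i>0$ gives a unique, attractive invariant measure, and all conclusions of Theorem 1(b) hold. For Hölder probability functions, so does the rate in Theorem 1(c).

*Proof.* We check (4). Under the two independent laws, (2) shows that the mean of $z_T-z$ is $T(r-\hat y^\pm)+O(1)$, uniformly in $s$. Fix $T$ so that these means are at most $-2$ and at least $2$, respectively. As $z\to\pm\infty$, the closed-loop law of the first $T$ symbols converges to the corresponding independent law, uniformly in $s$. This gives (4). ∎

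## VII. Conclusions and Further Work

Under (i)–(v) and non-linear memory, an integrator prevents unique ergodicity only by winding up, that is, by failing to be bounded in probability. In the setting of Corollary 1, an aggregator can therefore keep PI control and its zero mean error, and still offer long-run shares that do not depend on the initial state.

Several cases remain open. We have not treated non-exponential $\mathcal{KL}$ rates for the stable part, several integrators, or other poles on the unit circle. Loops of finite memory do not satisfy Definition 2, so Theorem 1 says nothing about the unmodified simulations in [1]. We also do not know whether the null set of rates in Proposition 2 can be removed, or whether the convergence in Theorem 1(c) is in fact exponential.

## References

[1] J. Mareček, M. Roubalík, R. Ghosh, R. Shorten, and F. Wirth, "Predictability and fairness in load aggregation and operations of virtual power plants," arXiv:2110.03001, 2021.

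[2] A. R. Fioravanti, J. Mareček, R. N. Shorten, M. Souza, and F. R. Wirth, "On the ergodic control of ensembles," *Automatica*, vol. 108, 108483, 2019.

[3] V. Kungurtsev, J. Mareček, R. Ghosh, and R. N. Shorten, "On the ergodic control of ensembles in the presence of non-linear filters," arXiv:2112.06767, 2021.

[4] F. V. Difonzo, M. Roubalík, and J. Mareček, "Predictability and fairness in load aggregation with deadband," arXiv:2305.17725, 2023.

[5] M. F. Barnsley, S. G. Demko, J. H. Elton, and J. S. Geronimo, "Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 24, 1988.

[6] J. H. Elton, "An ergodic theorem for iterated maps," *Ergodic Theory Dynam. Systems*, vol. 7, 1987.

[7] R. Kapica and M. Ślęczka, "Random iteration with place dependent probabilities," arXiv:1107.0707, 2011.

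[8] E. R. Oliveira and R. R. Souza, "Elton's ergodic theorem for iterated function systems with place-dependent measures," arXiv:2612.15278, 2026.

[9] A. Shafiei, R. Shorten, and J. Mareček, "Shaping of invariant measures of iterated function systems," arXiv:2610.34172, 2026.

[10] J.-P. Conze and Y. Guivarc'h, "Marches en milieu aléatoire et mesures quasi-invariantes pour un système dynamique," *Colloq. Math.*, vol. 84/85, 2000.

[11] D. Dolgopyat, "On decay of correlations in Anosov flows," *Ann. of Math.*, vol. 147, 1998.

[12] D. Dolgopyat, "On mixing properties of compact group extensions of hyperbolic systems," *Israel J. Math.*, vol. 130, 2002.

[13] M. Tsujii, "Physical measures for partially hyperbolic surface endomorphisms," *Acta Math.*, vol. 194, 2005.

[14] R. Castorrini and C. Liverani, "Quantitative statistical properties of two-dimensional partially hyperbolic systems," *Adv. Math.*, vol. 409, 2022.

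[15] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[16] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

[17] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Review*, vol. 41, 1999.
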